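\documentclass{llncs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\med}{\operatorname{med}}

\begin{document}
\title{Minimax Robust Prediction from the Second Moments of Many Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Causal regularization protects a linear predictor against all distributions whose second moments are bounded by a matrix built from two environments. With more environments, the future distribution may obey any one of several such bounds, and it is unclear whether the predictor should still be linear.

We solve this problem over all measurable predictors, for a scalar target, squared loss and an arbitrary family of positive definite bounds. Every achievable collection of worst-case guarantees is achieved by a max--min of linear predictors, one for each pair of bounds. For finitely many bounds, a minimax predictor is given by one semidefinite program. We then determine the cost of linearity. If the covariate second-moment matrices have condition number at most $\kappa$ in a common basis, linear predictors lose at most the factor $\max\{1,\kappa/3\}$, whatever the dimension and the number of environments. This factor is sharp for every $\kappa$. Nothing is lost when these matrices are simultaneously diagonalizable, so no nonlinear predictor improves on the two-environment causal regularization path.

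We apply the theory to acyclic linear structural equation models whose noise variables are uncorrelated, with fixed variances and otherwise arbitrary law. When one unknown covariate is shifted arbitrarily strongly, we find the exact threshold at which the causal predictor ceases to be minimax. When the shifted variable may also be the target, we find the minimax risk in closed form. It is finite once the target has two children, although every linear predictor has infinite worst-case risk.
\end{abstract}

\section{Introduction}

A predictor is often used under conditions that differ from those in which it was fitted. Data from several environments show in which directions a system can move, and one may ask for a predictor that remains accurate when the system moves further in those directions. Anchor regression \citep{anchor}, causal regularization \citep{kania} and distributional robustness via invariant gradients \citep{drig} answer this request in linear structural models. Each minimizes a worst-case risk over shifts with bounded second moments.

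\citet{source} showed that such a guarantee needs no structural model. From two arbitrary environments they build a matrix $M_\gamma$ and find the best linear predictor for the class of all distributions with second moments below $M_\gamma$. They name the extension to more environments as a direction for further work.

That extension changes the problem. Several training environments reveal several distinct perturbations, and a future environment may amplify any one of them. The relevant class is then a union of moment classes. \citet{kennerberg} study unions of this type and minimize the worst risk over linear predictors. For a compact convex set of moment matrices, linearity is known to cost nothing, because a Gaussian distribution is least favourable \citep{verdu,kuhn}. This argument fails for a union, so the best linear guarantee need not be the best guarantee.

The question also bears on causality. The causal predictor is minimax when all covariates can be manipulated together \citep{rojas,christiansen}, and \citet{kuehne} give conditions under which a predictor based on an invariant set is optimal among all measurable predictors. In experiments such as gene perturbation screens, however, each environment perturbs one variable. A linear predictor with bounded risk under each single shift has bounded risk under joint shifts as well, so it cannot benefit from this sparsity. A nonlinear predictor can.

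In this paper we characterize the achievable guarantees for any family of positive definite second-moment bounds, with a scalar target and squared loss (Theorem~\ref{thm:main}). We prove that linear predictors lose at most a factor $\max\{1,\kappa/3\}$, where $\kappa$ measures the heterogeneity of the covariate moments, and that this factor is sharp (Theorem~\ref{thm:linear}). Thus linear predictors are exactly optimal up to $\kappa=3$, for any number of environments, and can fail immediately beyond it. For linear structural models with uncorrelated noise, we then decide exactly when the causal predictor is minimax under single-variable shifts (Theorem~\ref{thm:causal}).

The form of our predictor has precedents. \citet{cailow} and \citet{juditsky} estimate a linear functional over a union of convex sets by combining affine estimators for pairs of sets. The latter authors use a max--min rule, which is optimal up to a factor logarithmic in the number of sets. \citet{mo} combine estimators based on subsets of sensors when some sensors are corrupted and the distribution is known. To our knowledge, the exact solution for moment classes, the factor $\max\{1,\kappa/3\}$ and the formulas of Theorem~\ref{thm:causal} are new.

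Section~\ref{sec:robust} develops the general theory and its finite-sample version. Section~\ref{sec:causal} studies the limit of strong shifts and its relation to causality. The proofs are in the appendices.

\section{Robust prediction}\label{sec:robust}

No causal assumption is made in this section. Sections~\ref{sub:universe}--\ref{sub:path} treat the population problem, Section~\ref{sub:finite} treats estimation, and Section~\ref{sub:example} gives the extremal example.

\subsection{Data universe}\label{sub:universe}

Let $X\in\mathbb R^p$ be the covariates and $Y\in\mathbb R$ the target. Write $z=(x,y)$ for a point of $\mathbb R^{p+1}$ and $M(P)=\int zz^t\,dP$ for the second-moment matrix of a distribution $P$. For a positive definite matrix $M$, let
\[
\mathcal C(M)=\{P: M(P)\preceq M\},
\]
where $\preceq$ is the Loewner order. We are given a nonempty index set $\mathcal E$, finite or not, whose elements we call environments, and bounds
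\[
M_e=\begin{bmatrix}G_e&Z_e\\ Z_e^t&S_e\end{bmatrix}\succ0,\qquad e\in\mathcal E,
\]
with $G_e\in\mathbb R^{p\times p}$. The data universe is $\bigcup_e\mathcal C(M_e)$. The bounds may be observed moments or extrapolations of them.

\begin{definition}[Worst risk]
A predictor is a Borel function $f:\mathbb R^p\to\mathbb R$. Its worst risk in environment $e$ is
\[
W_e(f)=\sup_{P\in\mathcal C(M_e)}\E_P\,(Y-f(X))^2 .
\]
\end{definition}

Put $v(\beta)=(\beta,-1)\in\mathbb R^{p+1}$. The worst risk of the linear predictor $\beta^tx$ is
\[
R_e(\beta)=v(\beta)^tM_e\,v(\beta).
\]

\begin{remark}\label{rem:equal}
The worst risk is unchanged if we require $M(P)=M_e$. Indeed, for $P\in\mathcal C(M_e)$, the mixture $(1-\epsilon)P+\epsilon\,\mathcal N(0,\{M_e-(1-\epsilon)M(P)\}/\epsilon)$ has moment matrix $M_e$ and at least $1-\epsilon$ times the risk of $P$.
\end{remark}

\subsection{Optimal prediction in out-of-sample environments}

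The first result describes all guarantees that a predictor can offer simultaneously.

\begin{theorem}[Achievable guarantees]\label{thm:main}
For numbers $t_e\in[0,\infty)$, $e\in\mathcal E$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some predictor $f$ satisfies $W_e(f)\le t_e$ for all $e$.
\item[(ii)] There are vectors $\beta_{eh}=\beta_{he}\in\mathbb R^p$ and symmetric matrices $Q_e$ such that
\[
Q_e\succeq v(\beta_{eh})v(\beta_{eh})^t,\qquad \tr(Q_eM_e)\le t_e\qquad\text{for all }e,h\in\mathcal E .
\]
\end{enumerate}
Under (ii), the max--min predictor
\begin{equation}\label{eq:maxmin}
f(x)=\sup_{e}\inf_{h}\ \beta_{eh}^tx
\end{equation}
satisfies $(y-f(x))^2\le z^tQ_ez$ for all $z$ and $e$, and hence satisfies (i).
\end{theorem}

The proof is in Appendix~\ref{app:main}. The vector $\beta_{eh}$ is a compromise between environments $e$ and $h$. At every $x$, the rule \eqref{eq:maxmin} returns a value that lies within the range of the compromises of each environment. No compromise among three or more environments is needed.

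For $k$ environments, the minimax risk $V=\inf_f\max_eW_e(f)$ is therefore the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{Q_e,\ \beta_{eh}=\beta_{he}}\ \max_e\ \tr(Q_eM_e)
\quad\text{subject to}\quad
\begin{bmatrix}Q_e&v(\beta_{eh})\\ v(\beta_{eh})^t&1\end{bmatrix}\succeq0
\quad\text{for all }e,h .
\end{equation}
It has $k^2$ matrix constraints of order $p+2$. Its sublevel sets are compact, so the minimum is attained, and \eqref{eq:maxmin} turns any solution into a piecewise linear minimax predictor. Subtracting $\min_\beta R_e(\beta)$ from each trace gives the minimax regret in the same way.

\subsection{The cost of linear prediction}

The gain from nonlinearity can be bounded in terms of the covariate moments alone.

\begin{definition}[Heterogeneity]
The family $(G_e)$ has heterogeneity at most $\kappa\ge1$ if there are an invertible matrix $\Phi$ and a partition of $\{1,\dots,p\}$, both independent of $e$, such that every $\Phi G_e\Phi^t$ is block diagonal for this partition and each of its blocks has condition number at most $\kappa$.
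\end{definition}

With a single block, this covers families satisfying $G\preceq G_e\preceq\kappa G$ for some $G\succ0$. With blocks of size one, it gives $\kappa=1$ for all families that are simultaneously diagonalizable by congruence. Any two positive definite matrices form such a family.

\begin{theorem}[Sharp cost of linearity]\label{thm:linear}
Suppose that $(G_e)$ has heterogeneity at most $\kappa$. For every predictor $f$ there is a vector $\beta$ such that
\[
R_e(\beta)\le\max\{1,\kappa/3\}\,W_e(f)\qquad\text{for all }e\in\mathcal E .
\]
For no $\kappa$ can the factor be reduced, even with $p=2$ and three environments, and even if only the maxima over $e$ of the two sides are compared.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:linear}, and sharpness in Section~\ref{sub:example}. The number $3$ has a geometric origin. Two diameters of a finite set that share an endpoint meet at an angle of at most $60^\circ$, and a change of inner product with condition number at most $3$ cannot make such an angle obtuse.

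\subsection{Causal regularization with two and with many environments}\label{sub:path}

We recall the construction of \citet{source}. For two observed environments, let $M_+$ be the sum of their moment matrices, and let $G_\Delta$ and $Z_\Delta$ be the differences of the corresponding blocks. Assume that $M_+\succ0$ and that $\mathcal B=\{\beta:G_\Delta\beta=Z_\Delta\}$ contains a point $\beta^\star$. Put $R_+(\beta)=v(\beta)^tM_+v(\beta)$, and define $M_\Delta^+\succeq0$ by
\[
R_\Delta^+(\beta)=v(\beta)^tM_\Delta^+v(\beta)=(\beta-\beta^\star)^t(G_\Delta^2)^{1/2}(\beta-\beta^\star).
\]
This function vanishes exactly on $\mathcal B$. Their classes and their regularization path are
\[
\mathcal C_\gamma=\mathcal C\big(\tfrac12M_++\tfrac\gamma2M_\Delta^+\big),\qquad
\beta_\gamma=\arg\min_\beta\{R_+(\beta)+\gamma R_\Delta^+(\beta)\},\qquad\gamma\ge0 .
\]
Let $\beta_\infty$ be the minimizer of $R_+$ over $\mathcal B$.

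\begin{corollary}[The two-environment path cannot be improved]\label{cor:path}
Under these assumptions, for every predictor $f$ there is one $\gamma_0\in[0,\infty]$ such that
\[
\sup_{P\in\mathcal C_\gamma}\E_P(Y-\beta_{\gamma_0}^tX)^2\le\sup_{P\in\mathcal C_\gamma}\E_P(Y-f(X))^2\qquad\text{for all }\gamma\ge0 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:path}. In particular, a nonlinear predictor cannot escape the trade-off involved in choosing $\gamma$.

With more training environments, choose any collection $\mathcal E$ of pairs that satisfy the assumptions above, and let $M_{e,\gamma}$ be the matrix $\frac12M_++\frac\gamma2M_\Delta^+$ of the pair $e$. Solving \eqref{eq:sdp} with these bounds gives a path of predictors $f_\gamma$, each minimax over the union of the pairwise classes. No reference environment is required. For a single pair, $f_\gamma(x)=\beta_\gamma^tx$.

\subsection{Finite-sample robust prediction}\label{sub:finite}

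The data enter \eqref{eq:sdp} only through a linear objective, which makes the plug-in predictor stable.

\begin{proposition}[Plug-in predictor]\label{prop:finite}
Let $\mathcal E$ be finite, and let $(1-\epsilon)M_e\preceq\widehat M_e\preceq(1+\epsilon)M_e$ for all $e$, with $0\le\epsilon<1$. Let $\widehat V$ and $\widehat f$ be the value and a max--min predictor obtained from \eqref{eq:sdp} with the matrices $\widehat M_e$. Then
\[
\max_eW_e(\widehat f)\le\frac{\widehat V}{1-\epsilon}\le\frac{1+\epsilon}{1-\epsilon}\,V .
\]
\end{proposition}

\begin{proof}
Let $(\widehat Q_e)$ and $(Q_e)$ come from the empirical and the population solution. Theorem~\ref{thm:main} gives $W_e(\widehat f)\le\tr(\widehat Q_eM_e)\le\widehat V/(1-\epsilon)$. The two programs have the same constraints, so $\widehat V\le\max_e\tr(Q_e\widehat M_e)\le(1+\epsilon)V$. \qed
\end{proof}

Consistent estimates of the bounds thus give asymptotically minimax predictors. For $f_\gamma$ with fixed $\gamma$, independent sampling and finite second moments suffice, provided each $G_\Delta$ is nonsingular. If the $\widehat M_e$ are sample moment matrices and the vectors $M_e^{-1/2}(X,Y)$ are uniformly sub-Gaussian, the hypothesis holds with probability $1-\delta$ given $O(\{p+\log(k/\delta)\}/\epsilon^2)$ observations per environment \citep[Theorem~5.39]{vershynin}. This is so although $\widehat f$ has of order $k^2p$ coefficients.

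\subsection{Illustrative example}\label{sub:example}

Let $\theta_1,\theta_2,\theta_3$ be unit vectors in the plane with sum zero, and let $\theta_e^\perp$ be a unit vector orthogonal to $\theta_e$. For $\kappa\ge1$ and $\delta>0$, set
\[
G_e=\theta_e\theta_e^t+\kappa^{-1}\theta_e^\perp(\theta_e^\perp)^t,\qquad Z_e=\theta_e,\qquad S_e=1+\delta .
\]
Then $M_e\succ0$, the heterogeneity is at most $\kappa$, and $R_e(\theta_e)=\delta$. Since $\sum_eZ_e=0$, the average of the three linear risks is minimized at $\beta=0$. Hence $\max_eR_e(\beta)\ge1+\delta$ for every $\beta$.

Now take $f(x)=\med(-2\theta_1^tx,\,-2\theta_2^tx,\,-2\theta_3^tx)$. For each $e$, the two vectors $-2\theta_h$ with $h\ne e$ equal $\theta_e\pm\sqrt3\,\theta_e^\perp$. A median of three numbers lies between any two of them, so
\[
|f(x)-\theta_e^tx|\le\sqrt3\,|x^t\theta_e^\perp|,
\qquad\text{and hence}\qquad
W_e(f)\le\big(\sqrt\delta+\sqrt{3/\kappa}\big)^2 .
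\]
Letting $\delta\to0$ shows that the factor in Theorem~\ref{thm:linear} is at least $\kappa/3$. It is also at least $1$, as one sees by taking $f$ to be the best linear predictor. This proves sharpness.

\section{Causality and the prediction limit}\label{sec:causal}

With two environments and suitable invariance conditions, the regularization path ends at the causal parameter \citep{source}. We now ask where the optimal path ends when there are many environments.

\subsection{The regularization limit}

\begin{proposition}[Regularization limit]\label{prop:limit}
Let $\mathcal E$ be finite and $M_{e,\gamma}=M_e+\gamma\Gamma_e$, with $M_e\succ0$ and $\Gamma_e\succeq0$. Let $V_\gamma$ be the value of \eqref{eq:sdp} for these bounds. The following quantities are equal in $[0,\infty]$:
\begin{enumerate}
\item[(i)] $\lim_{\gamma\to\infty}V_\gamma$;
\item[(ii)] the minimax risk over $\bigcup_{e,\gamma}\mathcal C(M_{e,\gamma})$;
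\item[(iii)] the value of \eqref{eq:sdp} for the bounds $M_e$, under the additional constraints $Q_e\Gamma_e=0$.
\end{enumerate}
If they are finite, the solutions remain bounded as $\gamma\to\infty$. Each limit point solves the program in (iii) and yields a minimax predictor for (ii).
\end{proposition}

The proof is in Appendix~\ref{app:path}. The proposition applies to linear structural models with hidden confounding and any finite list of shift subspaces. When the noise is uncorrelated and one variable is shifted at a time, the program can be analysed explicitly.

\subsection{Structural equation models with one unknown shift}

\begin{definition}[Single-shift universes]
Fix the coefficient matrix $B$ of a directed acyclic graph on $(X,Y)$ and a matrix $D=\operatorname{diag}(\tau_1^2,\dots,\tau_p^2,\sigma^2)\succ0$. The universe $\mathcal U_{XY}$ consists of the laws of all solutions of
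\[
\begin{pmatrix}X\\Y\end{pmatrix}=B\begin{pmatrix}X\\Y\end{pmatrix}+\varepsilon+A,
\qquad \E\varepsilon=0,\quad\E\varepsilon\varepsilon^t=D,\quad\E\varepsilon A^t=0,
\]
where $A$ is square integrable and vanishes outside one nonrandom coordinate. The universe $\mathcal U_X$ is the part in which this coordinate is a covariate. We write $V(\mathcal U)=\inf_f\sup_{P\in\mathcal U}\E_P(Y-f(X))^2$.
\end{definition}

Let $\beta_{CP}^tx$ be the causal predictor, given by the structural equation of $Y$. Number the covariates so that $X_1,\dots,X_m$ are the children of $Y$, with edge weights $b_j=B_{j,p+1}\ne0$. Each structural equation that contains $Y$ can be solved for $Y$, which gives $m+1$ forecasts:
\[
F_0(x)=\beta_{CP}^tx,\qquad F_j(x)=\frac1{b_j}\Big(x_j-\sum_{i\le p}B_{ji}x_i\Big),\quad j=1,\dots,m .
\]
Without a shift, their errors are uncorrelated, with inverse variances
\[
\lambda_0=1/\sigma^2,\qquad\lambda_j=b_j^2/\tau_j^2 .
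\]
We call these the precisions. A shift affects the error of at most one forecast. The forecasts that can be affected are called \emph{exposed}: they are $F_1,\dots,F_m$ in $\mathcal U_X$ and $F_0,\dots,F_m$ in $\mathcal U_{XY}$. In either universe, let $\ell_1\ge\ell_2\ge\cdots$ be the precisions of the exposed forecasts, followed by zeros, and put
\[
T=\sum_{i\ge3}\ell_i,\qquad L=\ell_2+T .
\]

\begin{theorem}[Single-variable shifts]\label{thm:causal}
Suppose that $Y$ has $m\ge1$ children.
\begin{enumerate}
\item[(a)] On $\mathcal U_X$, the causal predictor has risk $\sigma^2$ and is the only linear predictor with finite worst-case risk. It is minimax among all predictors if and only if $\sigma^2\Psi\le1$, where
\[
\Psi=\begin{cases}L,&\ell_2\le T,\\ 2\sqrt{\ell_2T},&\ell_2>T.\end{cases}
\]
If $\ell_2\le T$ and $\sigma^2L\ge1$, then $V(\mathcal U_X)=4L/(L+\lambda_0)^2$.
\item[(b)] On $\mathcal U_{XY}$, every linear predictor has infinite worst-case risk, and
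\[
V(\mathcal U_{XY})=\begin{cases}4/L,&\ell_2\le T,\\ 1/\ell_2+1/T,&\ell_2>T,\end{cases}
\]
with $1/0=\infty$. In particular, $V(\mathcal U_{XY})$ is finite exactly when $m\ge2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:causal}. When $\ell_2<T$, the minimax predictor in (b) is a max--min of weighted averages that each omit two forecasts. In (a), such a rule is shrunk towards the causal predictor.

These risks can be reached without knowing the graph. Pair an unshifted training environment with one nontrivially shifted environment for each variable that can be shifted. For each pair the difference of the moment matrices has rank one and a nonzero covariate block, so it equals $\pm M_\Delta^+$. By Proposition~\ref{prop:limit} and Lemma~\ref{lem:sem} below, the limit points of the population path $f_\gamma$ are then minimax whenever the minimax risk is finite. Above the threshold in (a), this path does not end at the causal predictor.

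\begin{example}
Let $Y$ have $m\ge3$ children with a common signal-to-noise ratio $\rho=\sigma^2b_j^2/\tau_j^2$. The causal predictor is minimax on $\mathcal U_X$ exactly when $(m-1)\rho\le1$. For $m=10$ and $\rho=1$ we obtain $V(\mathcal U_X)=0.36\,\sigma^2$ and $V(\mathcal U_{XY})=0.4\,\sigma^2$. The best linear values are $\sigma^2$ and $\infty$.
\end{example}

\section{Conclusion}

Under positive definite second-moment bounds, robust prediction with squared loss has an exact solution for any number of environments. Linear predictors are optimal for two environments and for any number of environments with heterogeneity at most $3$. Beyond that they can lose the factor $\kappa/3$ and no more. Under unbounded single-variable shifts, the causal predictor is the best linear predictor but need not be the best predictor.

The bounds $M_e$ are an input to the theory, and whether a future environment obeys them remains a modelling assumption. Our lower bounds range over all laws with the given second moments. If the noise in Theorem~\ref{thm:causal} is known to be independent or Gaussian, the upper bounds remain valid, but smaller risks may be possible. For $\ell_2>T$, part (a) gives the threshold explicitly, and the risk beyond it only through Proposition~\ref{prop:limit}. Vector-valued targets would require a new argument, since \eqref{eq:maxmin} uses the order of the real line.

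\begin{thebibliography}{99}
\bibitem[Berarducci et~al.(2026)]{source} Berarducci, A., Lembo, M., Vinciotti, V. and Wit, E.~C. (2026). Causal regularization for robust prediction. arXiv:2611.18814.
\bibitem[Bombieri(1971)]{bombieri} Bombieri, E. (1971). A note on the large sieve. \emph{Acta Arithmetica} 18.
\bibitem[Cai and Low(2004)]{cailow} Cai, T.~T. and Low, M.~G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} 32.
\bibitem[Chen et~al.(1994)]{chen} Chen, X.-H., Dempster, A.~P. and Liu, J.~S. (1994). Weighted finite population sampling to maximize entropy. \emph{Biometrika} 81.
\bibitem[Christiansen et~al.(2022)]{christiansen} Christiansen, R., Pfister, N., Jakobsen, M.~E., Gnecco, N. and Peters, J. (2022). A causal framework for distribution generalization. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 44.
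\bibitem[Isii(1962)]{isii} Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. \emph{Annals of the Institute of Statistical Mathematics} 14.
\bibitem[Juditsky and Nemirovski(2018)]{juditsky} Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.
\bibitem[Kania and Wit(2022)]{kania} Kania, L. and Wit, E.~C. (2022). Causal regularization: on the trade-off between in-sample risk and out-of-sample risk guarantees. arXiv:2205.01593.
\bibitem[Kennerberg and Wit(2023)]{kennerberg} Kennerberg, P. and Wit, E.~C. (2023). Optimal worst-risk minimization in structural equation models with random coefficients. arXiv:2307.15350.
\bibitem[Kuhn et~al.(2019)]{kuhn} Kuhn, D., Mohajerin Esfahani, P., Nguyen, V.~A. and Shafieezadeh-Abadeh, S. (2019). Wasserstein distributionally robust optimization: theory and applications in machine learning. arXiv:1908.08729.
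\bibitem[K\"uhne et~al.(2026)]{kuehne} K\"uhne, L., Schur, F. and Peters, J. (2026). Prediction-intervention games and invariant sets. arXiv:2605.16828.
\bibitem[Micchelli and Rivlin(1977)]{micchelli} Micchelli, C.~A. and Rivlin, T.~J. (1977). A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}. Plenum.
\bibitem[Mo and Sinopoli(2015)]{mo} Mo, Y. and Sinopoli, B. (2015). Secure estimation in the presence of integrity attacks. \emph{IEEE Transactions on Automatic Control} 60.
\bibitem[Rojas-Carulla et~al.(2018)]{rojas} Rojas-Carulla, M., Sch\"olkopf, B., Turner, R. and Peters, J. (2018). Invariant models for causal transfer learning. \emph{Journal of Machine Learning Research} 19.
\bibitem[Rothenh\"ausler et~al.(2021)]{anchor} Rothenh\"ausler, D., Meinshausen, N., B\"uhlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. \emph{Journal of the Royal Statistical Society B} 83.
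\bibitem[Shen et~al.(2023)]{drig} Shen, X., B\"uhlmann, P. and Taeb, A. (2023). Causality-oriented robustness: exploiting general noise interventions. arXiv:2307.10299.
\bibitem[Verd\'u and Poor(1984)]{verdu} Verd\'u, S. and Poor, H.~V. (1984). On minimax robustness: a general approach and applications. \emph{IEEE Transactions on Information Theory} 30.
\bibitem[Vershynin(2012)]{vershynin} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Characterization of the achievable guarantees}\label{app:main}

We prove Theorem~\ref{thm:main}.

\paragraph{(ii) implies (i).}
For fixed $e$, the constraint on $Q_e$ bounds the vectors $\beta_{eh}$. Hence $\underline f_e(x)=\inf_h\beta_{eh}^tx$ and $\overline f_e(x)=\sup_h\beta_{eh}^tx$ are finite and continuous. By symmetry,
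\[
\underline f_h(x)\le\beta_{he}^tx=\beta_{eh}^tx\le\overline f_e(x)\qquad\text{for all }e,h .
\]
So $f=\sup_h\underline f_h$ satisfies $\underline f_e\le f\le\overline f_e$ for every $e$. It is finite and lower semicontinuous, hence Borel, and
\[
(y-f(x))^2\le\sup_h\,(y-\beta_{eh}^tx)^2\le z^tQ_ez .
\]
Since $Q_e\succeq0$, integration gives $W_e(f)\le\tr(Q_eM_e)$.

\paragraph{(i) implies (ii).}
We first find a quadratic majorant of the loss $\phi(z)=(y-f(x))^2$, as in the duality theory of moment problems \citep{isii}. For $N\succeq0$, let $w(N)$ be the supremum of $\E_P\phi$ over finitely supported $P$ with $M(P)\preceq N$. Fix $e$. Given $N$, choose $\epsilon\in(0,1)$ with $\epsilon N\preceq M_e$. Mixing with a point mass at $0$ shows that $\epsilon w(N)\le w(M_e)\le t_e$. Thus $w$ is finite and nonnegative. It is concave, again by mixing.

As $M_e$ is interior to the positive semidefinite cone, $w$ has a supergradient $Q_e$ there:
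\[
w(N)\le c_e+\tr(Q_eN)\quad\text{for all }N\succeq0,\qquad c_e=w(M_e)-\tr(Q_eM_e).
\]
Taking $N=0$ gives $c_e\ge0$, so $\tr(Q_eM_e)\le t_e$. Taking $N=zz^t$ gives $0\le\phi(z)\le c_e+z^tQ_ez$ for all $z$. In particular $Q_e\succeq0$. Write $\|z\|_e=(z^tQ_ez)^{1/2}$.

Fix an unordered pair $\{e,h\}$, allowing $e=h$. For $z=(x,y)$ and $z'=(x,y')$,
\[
|y-y'|\le|y-f(x)|+|y'-f(x)|\le(c_e+\|z\|_e^2)^{1/2}+(c_h+\|z'\|_h^2)^{1/2}.
\]
Apply this to $sz$ and $sz'$, divide by $s$ and let $s\to\infty$. The result is $|y-y'|\le\|z\|_e+\|z'\|_h$. Therefore the seminorm
\[
\nu(z)=\inf_{z'}\{\|z+z'\|_e+\|z'\|_h\}
\]
satisfies $\nu((0,y))\ge|y|$. It also satisfies $\nu\le\min\{\|\cdot\|_e,\|\cdot\|_h\}$.

We finish with the Hahn--Banach argument familiar from optimal recovery \citep{micchelli}. The functional $(0,y)\mapsto-y$ extends to a linear functional on $\mathbb R^{p+1}$ bounded in absolute value by $\nu$. The extension has the form $z\mapsto v(\beta)^tz$, and $v(\beta)v(\beta)^t$ lies below both $Q_e$ and $Q_h$. Set $\beta_{eh}=\beta_{he}=\beta$. \qed

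\section{The cost of linear prediction}\label{app:linear}

We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The key step writes vectors with sum zero as the net outflows of a network, in which the flows leaving each node point in similar directions.

\begin{lemma}\label{lem:flow}
Let $c_1,\dots,c_k\in\mathbb R^d$ have sum zero. There are vectors $x_{eh}=-x_{he}\in\mathbb R^d$ such that
\[
\sum_hx_{eh}=c_e,\qquad\langle x_{eh},x_{el}\rangle\ge\tfrac12|x_{eh}|\,|x_{el}|\qquad\text{for all }e,h,l .
\]
\end{lemma}

\begin{proof}
Maximize $\sum_e\langle c_e,u_e\rangle$ over $u_1,\dots,u_k\in\mathbb R^d$ subject to $|u_e-u_h|^2\le1$ for all $e,h$. The problem is invariant under common translations, so a maximizer exists. It is convex and strictly feasible at $u=0$. The Karush--Kuhn--Tucker conditions give $\mu_{eh}=\mu_{he}\ge0$, positive only when $|u_e-u_h|=1$, with
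\[
c_e=\sum_h\mu_{eh}(u_e-u_h).
\]
Put $x_{eh}=\mu_{eh}(u_e-u_h)$. If $\mu_{eh}$ and $\mu_{el}$ are positive, then $2\langle u_e-u_h,u_e-u_l\rangle=2-|u_h-u_l|^2\ge1$. \qed
\end{proof}

The next lemma is a form of Selberg's inequality \citep{bombieri}.

\begin{lemma}\label{lem:selberg}
Let $G\succ0$, and let $x_1,\dots,x_r$ be nonzero vectors with $x_i^tG^{-1}x_j\ge0$ for all $i,j$. Put $\alpha_i=\sum_jx_i^tG^{-1}x_j>0$. Then $\sum_ix_ix_i^t/\alpha_i\preceq G$.
\end{lemma}

\begin{proof}
The inequality $2a_ia_j\le a_i^2+a_j^2$ gives $\sum_{i,j}a_ia_j\,x_i^tG^{-1}x_j\le\sum_i\alpha_ia_i^2$ for all real $a_i$. So the matrix $H$ with columns $G^{-1/2}x_i/\sqrt{\alpha_i}$ satisfies $H^tH\preceq I$, and hence $HH^t\preceq I$. \qed
\end{proof}

We now prove the upper bound in Theorem~\ref{thm:linear}. Discard the environments with $W_e(f)=\infty$, put $t_e=W_e(f)$, and take $Q_e$ and $\beta_{eh}$ from Theorem~\ref{thm:main}. Only the inequalities in (ii) are used from here on. After a linear change of covariates we may assume $\Phi=I$.

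\paragraph{Step 1: reduction to $\kappa\le3$.}
Let $\kappa>3$ and $K=\kappa/3$. In each block of $G_e$, raise every eigenvalue below one third of the largest to that level. The resulting matrix $G_e'$ has blocks with condition number at most $3$, and $G_e\preceq G_e'\preceq KG_e$. Write
\[
M_e=\Theta_eG_e\Theta_e^t+\begin{bmatrix}0&0\\0&s_e\end{bmatrix},\qquad
\Theta_e=\begin{bmatrix}I\\Z_e^tG_e^{-1}\end{bmatrix},\qquad s_e=S_e-Z_e^tG_e^{-1}Z_e>0 .
\]
Define $M_e'$ by replacing the middle factor $G_e$ by $G_e'$, keeping $\Theta_e$ and $s_e$. Its covariate block is $G_e'$, and $M_e\preceq M_e'\preceq KM_e$. Hence $\tr(Q_eM_e')\le Kt_e$. The case $\kappa=3$, applied to $(M_e')$, gives a vector $\beta$ with $R_e(\beta)\le v(\beta)^tM_e'v(\beta)\le Kt_e$. So assume $\kappa\le3$.

\paragraph{Step 2: reduction to one inequality.}
The sets $\{\beta:R_e(\beta)\le t_e\}$ are compact. It suffices to show that any finitely many of them intersect, so let $\mathcal E$ be finite. The set of vectors that dominate $(R_e(\beta))_e$ coordinatewise for some $\beta$ is closed and convex. If it omits $(t_e)_e$, separation gives weights $w_e\ge0$ with
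\[
\sum_ew_e\tr(Q_eM_e)\le\sum_ew_et_e<\min_\beta\sum_ew_eR_e(\beta).
\]
Drop the zero weights and absorb the others into $M_e$. This preserves condition numbers. Next replace $y$ by $y-\bar\beta^tx$, where $\bar\beta$ minimizes $\sum_eR_e$. This preserves $G_e$ and the traces, and translates all $\beta_{eh}$ by the same vector. Now $\sum_eZ_e=0$ and $\min_\beta\sum_eR_e(\beta)=\sum_eS_e$. We reach a contradiction by proving
\begin{equation}\label{eq:goal}
\sum_e\tr(Q_eM_e)\ge\sum_eS_e .
\end{equation}

\paragraph{Step 3: decomposition of the moments.}
In each block $b$, apply Lemma~\ref{lem:flow} to the components of the vectors $Z_e$. This gives vectors $x_{ehb}=-x_{heb}\in\mathbb R^p$, supported on block $b$, with $\sum_{h,b}x_{ehb}=Z_e$.

Fix $e$, and list the nonzero vectors $x_{ehb}$ as $x_1,\dots,x_r$. Let $h(i)$ be the second index of $x_i$. We claim that $x_i^tG_e^{-1}x_j\ge0$. For different blocks the product is zero. Within a block, let $a,a'$ be the corresponding unit vectors, so that $|a+a'|^2\ge3$ and $|a-a'|^2\le1$. If $g_{\min}$ and $g_{\max}$ are the extreme eigenvalues of this block of $G_e$, then
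\[
4a^tG_e^{-1}a'=(a+a')^tG_e^{-1}(a+a')-(a-a')^tG_e^{-1}(a-a')\ge\frac3{g_{\max}}-\frac1{g_{\min}}\ge0 .
\]
Take $\alpha_i$ from Lemma~\ref{lem:selberg}. Since $\sum_ix_i=Z_e$, we have $\sum_i\alpha_i=Z_e^tG_e^{-1}Z_e<S_e$. Put
\[
z_i=(x_i,\alpha_i)/\sqrt{\alpha_i}\quad(1\le i\le r),\qquad z_0=\Big(0,\big(S_e-\textstyle\sum_i\alpha_i\big)^{1/2}\Big).
\]
The matrix $\sum_{i=0}^rz_iz_i^t$ has the same last row and column as $M_e$, and its covariate block is at most $G_e$ by Lemma~\ref{lem:selberg}. Hence it is at most $M_e$. This also holds when $r=0$, since then $Z_e=0$.

\paragraph{Step 4: cancellation.}
The constraints on $Q_e$ give $z_0^tQ_ez_0\ge S_e-\sum_i\alpha_i$ and, for $i\ge1$,
\[
z_i^tQ_ez_i\ge\frac{(\alpha_i-\beta_{eh(i)}^tx_i)^2}{\alpha_i}\ge\alpha_i-2\beta_{eh(i)}^tx_i .
\]
Therefore $\tr(Q_eM_e)\ge S_e-2\sum_{h,b}\beta_{eh}^tx_{ehb}$. Sum over $e$. The last terms cancel, because $\beta_{eh}$ is symmetric and $x_{ehb}$ is antisymmetric in $(e,h)$. This proves \eqref{eq:goal}. \qed

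\section{The regularization path and its limit}\label{app:path}

\paragraph{Proof of Corollary~\ref{cor:path}.}
The covariate blocks of $M_+$ and $M_\Delta^+$ are simultaneously diagonalizable by congruence. So the family of bounds indexed by $\gamma\in[0,\infty)$ has heterogeneity $1$. By Theorem~\ref{thm:linear}, one linear predictor $\beta$ is at least as good as $f$ on every $\mathcal C_\gamma$. It remains to find $\gamma_0$ with $R_+(\beta_{\gamma_0})\le R_+(\beta)$ and $R_\Delta^+(\beta_{\gamma_0})\le R_\Delta^+(\beta)$.

If $R_\Delta^+(\beta)\ge R_\Delta^+(\beta_0)$, take $\gamma_0=0$. If $R_\Delta^+(\beta)=0$, take $\gamma_0=\infty$. Otherwise, note that $R_\Delta^+(\beta_\gamma)$ is continuous in $\gamma$ and at most $R_+(\beta^\star)/\gamma$. It therefore equals $R_\Delta^+(\beta)$ at some finite $\gamma_0$, and the optimality of $\beta_{\gamma_0}$ gives $R_+(\beta_{\gamma_0})\le R_+(\beta)$. \qed

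\paragraph{Proof of Proposition~\ref{prop:limit}.}
The value $V_\gamma$ is nondecreasing, and is the minimax risk over a subset of the universe in (ii). Hence (i)$\,\le\,$(ii). If $Q_e\Gamma_e=0$, then $\tr(Q_eM_{e,\gamma})=\tr(Q_eM_e)$ for all $\gamma$. The pointwise bound in Theorem~\ref{thm:main} thus gives (ii)$\,\le\,$(iii).

Suppose that (i) is a finite number $V_\infty$. A solution at $\gamma$ satisfies $\tr(Q_eM_e)+\gamma\tr(Q_e\Gamma_e)\le V_\infty$. Since $M_e\succ0$, the matrices $Q_e$ remain bounded, and so do the vectors $\beta_{eh}$. Every limit point is feasible, with $\tr(Q_eM_e)\le V_\infty$ and $\tr(Q_e\Gamma_e)=0$. For positive semidefinite matrices the last equation means $Q_e\Gamma_e=0$. Hence (iii)$\,\le\,$(i), and the limit point is optimal. \qed

\section{Minimax risk under single-variable shifts}\label{app:causal}

We prove Theorem~\ref{thm:causal}. The structural residuals $\zeta=(I-B)z$ are linear coordinates on $\mathbb R^{p+1}$, and in the model they equal $\varepsilon+A$. The forecast errors $\eta_j=F_j(x)-y$ are rescaled residuals: $\eta_0=-\zeta_{p+1}$, and $\eta_j=\zeta_j/b_j$ for $1\le j\le m$.

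The error $\beta^tx-y$ of a linear predictor is a nonzero linear function of $\zeta$. Its worst-case risk is finite exactly when the coefficient of every shiftable coordinate vanishes. On $\mathcal U_{XY}$ this is impossible. On $\mathcal U_X$ it forces the error to be $\eta_0$, whose second moment is $\sigma^2$. This proves the claims about linear predictors.

\subsection{Reduction to moment classes}

Let $u_e$ be the $e$th coordinate vector and $C=(I-B)^{-1}$. Put $M_{e,\gamma}=C(D+\gamma u_eu_e^t)C^t$.

\begin{lemma}\label{lem:sem}
Let $\mathcal U$ be $\mathcal U_X$ or $\mathcal U_{XY}$, and let $e$ range over its shiftable variables. Then $\mathcal U\subset\bigcup_{e,\gamma}\mathcal C(M_{e,\gamma})$, and the two universes have the same minimax risk.
\end{lemma}

\begin{proof}
The inclusion follows from $\E\varepsilon A^t=0$. Conversely, every centred law with moment matrix $M_{e,\gamma}$ belongs to $\mathcal U$. To see this, put $d=D_{ee}$, take an independent $\xi\sim\mathcal N(0,d\gamma/(d+\gamma))$, and set
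\[
A=\Big(\frac{\gamma}{d+\gamma}\zeta_e+\xi\Big)u_e,\qquad\varepsilon=\zeta-A .
\]
Then $\E\varepsilon=0$, $\E\varepsilon\varepsilon^t=D$ and $\E\varepsilon A^t=0$.

Suppose that $f$ has risk at most $t$ on $\mathcal U$, and let $f^o(x)=\{f(x)-f(-x)\}/2$. By convexity, the risk of $f^o$ under any $P$ is at most the risk of $f$ under the symmetrization of $P$. The symmetrization is centred and has the same second moments. Hence $f^o$ has risk at most $t$ whenever $M(P)=M_{e,\gamma}$, and by Remark~\ref{rem:equal} on all of $\mathcal C(M_{e,\gamma})$. \qed
\end{proof}

We treat the two universes together. Relabel the exposed forecasts as $F_1,\dots,F_n$, with errors $\eta_1,\dots,\eta_n$ and precisions $\ell_1\ge\dots\ge\ell_n$, and give the corresponding environments the same labels. In $\mathcal U_X$, denote the remaining causal forecast by $F_*$ and put $\lambda_*=\lambda_0$. In $\mathcal U_{XY}$, put $\lambda_*=0$ and omit all terms involving $F_*$.

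\subsection{Lower bounds}

Suppose that $V=V(\mathcal U)$ is finite. By Lemma~\ref{lem:sem} and Proposition~\ref{prop:limit}, the constrained program has a solution with value $V$. Use as coordinates the forecast errors and the residuals of the covariates that are not children. The unshifted moment matrix is then diagonal.

Write $Q_1$ as a Gram matrix in these coordinates. Let $q_j$ be the vector belonging to $\eta_j$, and $q_*$ the vector belonging to the error of $F_*$, with $q_*=0$ in $\mathcal U_{XY}$. Let $d_h$ be the point with $\eta_h=1$ and all other coordinates zero. The additional constraints say that $Q_hd_h=0$. Hence $q_1=0$ and $v(\beta_{1h})^td_h=0$. Moreover,
\begin{equation}\label{eq:trace}
V\ge\frac{|q_*|^2}{\lambda_*}+\sum_{j\ge2}\frac{|q_j|^2}{\ell_j},
\end{equation}
where the first term is absent in $\mathcal U_{XY}$.

At the point $z^0=(0,-1)$, all forecast errors equal $1$ and the other coordinates vanish. Also $v(\beta)^tz^0=1$ for every $\beta$. Put $q=q_*+\sum_{j\ge2}q_j$. Evaluating $Q_1\succeq v(\beta_{1h})v(\beta_{1h})^t$ at $z^0+rd_h$ gives
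\begin{equation}\label{eq:line}
|q+rq_h|\ge1\qquad\text{for all }r\in\mathbb R,\ 1\le h\le n .
\end{equation}

\paragraph{The case $T=0$.}
Here $n\le2$, and \eqref{eq:line} with $h=n$, $r=-1$ gives $|q_*|\ge1$. In $\mathcal U_X$ this yields $V\ge\sigma^2$. In $\mathcal U_{XY}$ it is a contradiction, so $V=\infty$. From now on let $T>0$.

\paragraph{A general bound.}
Put $\rho=|q|^{-2}\in(0,1]$. Minimizing over $r$ in \eqref{eq:line} gives $\langle q,q_h\rangle/|q|\le\sqrt{1-\rho}\,|q_h|$. By the Cauchy--Schwarz inequality and \eqref{eq:trace},
\[
|q|\le|q_*|+\sqrt{1-\rho}\sum_{h\ge2}|q_h|\le\big[V\{\lambda_*+(1-\rho)L\}\big]^{1/2}.
\]
Thus $1/V\le\rho\{\lambda_*+(1-\rho)L\}$. Maximizing over $\rho\in(0,1]$ gives
\begin{equation}\label{eq:lower}
V\ge\frac{4L}{(L+\lambda_*)^2}\quad\text{if }L\ge\lambda_*,\qquad
V\ge\frac1{\lambda_*}\quad\text{if }L\le\lambda_* .
\end{equation}
These are the required lower bounds when $\ell_2\le T$.

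\paragraph{The case $0<T<\ell_2$.}
Put $\bar q=\sum_{h\ge3}q_h$ and $\Delta=T\sum_{h\ge3}|q_h|^2/\ell_h-|\bar q|^2$. The Cauchy--Schwarz inequality gives $\Delta\ge0$, and \eqref{eq:trace} becomes
\begin{equation}\label{eq:trace2}
V\ge\frac{|q_*|^2}{\lambda_*}+\frac{|q_2|^2}{\ell_2}+\frac{|\bar q|^2+\Delta}{T}.
\end{equation}
Square \eqref{eq:line} with $rT/\ell_h$ in place of $r$, and average over $h\ge3$ with weights $\ell_h/T$. This gives
\begin{equation}\label{eq:line2}
|q+r\bar q|^2+r^2\Delta\ge1\qquad\text{for all }r\in\mathbb R .
\end{equation}

In $\mathcal U_{XY}$ we have $q=q_2+\bar q$. Taking $r=-1$ in \eqref{eq:line} for $h=2$ and in \eqref{eq:line2} gives $|\bar q|\ge1$ and $|q_2|^2+\Delta\ge1$. Since $T<\ell_2$, \eqref{eq:trace2} yields $V\ge1/\ell_2+1/T$.

In $\mathcal U_X$, suppose that $\sigma^2\Psi\le1$, that is, $4\ell_2T\le\lambda_*^2$. We show that $V\ge\sigma^2$. If $2\ell_2\le\lambda_*$, then $L\le\lambda_*$ and \eqref{eq:lower} applies. Otherwise put $\omega=\lambda_*/(2\ell_2)<1$ and $a=\bar q-\omega q_2$. Take $r=-(1+\omega)$ in \eqref{eq:line} for $h=2$, and $r=-(1+1/\omega)$ in \eqref{eq:line2}:
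\[
|q_*+a|^2\ge1,\qquad|q_*-a/\omega|^2+(1+1/\omega)^2\Delta\ge1 .
\]
Average these inequalities with weights $1/(1+\omega)$ and $\omega/(1+\omega)$. The cross terms cancel, and
\[
1\le|q_*|^2+\frac{|a|^2}{\omega}+\Big(1+\frac1\omega\Big)\Delta
\le|q_*|^2+2\omega|q_2|^2+\frac2\omega\big(|\bar q|^2+\Delta\big)\le\lambda_*V .
\]
The last step uses \eqref{eq:trace2} together with $2\omega=\lambda_*/\ell_2$ and $2/\omega\le\lambda_*/T$.

\subsection{Upper bounds when $\ell_2\le T$ and $T>0$}

Here $n\ge3$. For positive weights $s_1,\dots,s_n$, to be chosen below, define
\[
F_{eh}=\frac{\sum_{j\ne e,h}s_jF_j}{\sum_{j\ne e,h}s_j}\quad(e\ne h),\qquad
g=\max_e\min_{h\ne e}F_{eh}.
\]
Fix $e$. In the following formulas, $i$ and $j$ range over indices other than $e$:
\[
N_e=\sum_{i<j}s_is_j,\qquad
H_e(u)=\frac1{N_e}\sum_{i<j}s_is_j(u-F_i)(u-F_j),\qquad
\pi^e_j=\frac{s_j\sum_{i\ne j}s_i}{2N_e}.
\]
The numbers $\pi_j^e$ sum to one, and $H_e$ is a monic quadratic with its minimum at $\bar F_e=\sum_j\pi_j^eF_j$.

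At $u=F_{eh}$, the numbers $a_j=s_j(u-F_j)$ with $j\ne e,h$ sum to zero. Consequently
\[
N_eH_e(F_{eh})=-\tfrac12\sum_{j\ne e,h}a_j^2\le0 .
\]
As in Appendix~\ref{app:main}, $g$ lies between the smallest and the largest of the values $F_{eh}$, $h\ne e$. Convexity gives $H_e(g)\le0$. Since $H_e(u)-(u-\bar F_e)^2$ does not depend on $u$,
\[
(g-\bar F_e)^2\le(Y-\bar F_e)^2-H_e(Y).
\]

Given $P\in\mathcal U$, choose $e$ so that no forecast other than $F_e$ is affected by the shift. The remaining errors are uncorrelated, so $\E H_e(Y)=0$ and
\begin{equation}\label{eq:both}
\E(g-\bar F_e)^2\le\E(Y-\bar F_e)^2=\sum_{j\ne e}\frac{(\pi_j^e)^2}{\ell_j}.
\end{equation}

\paragraph{Choice of weights.}
We make the right side of \eqref{eq:both} at most $1/L$ for every $e$.

If $\ell_2=T$, first replace $F_3,\dots,F_n$ by the single forecast $\sum_{j\ge3}\ell_jF_j/T$, which has precision $T$. With three forecasts and equal weights, every $\pi_j^e$ is $1/2$. The sum is then at most $1/(2\ell_2)=1/L$.

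If $\ell_2<T$, then $n\ge4$, and the numbers $p_j=2\ell_j/L$, $j\ge2$, lie in $(0,1)$ and sum to $2$. We use the weights of the maximum entropy sampling design with these inclusion probabilities \citep{chen}. To obtain them, minimize
\[
\log\sum_{2\le i<j}e^{\vartheta_i+\vartheta_j}-\sum_{j\ge2}p_j\vartheta_j .
\]
This function is unchanged by adding a constant to all $\vartheta_j$. Order the $\vartheta_j$ decreasingly as $\vartheta_{(1)},\vartheta_{(2)},\dots$, and permute the $p_j$ accordingly. The function is then at least
\[
(1-p_{(1)})(\vartheta_{(1)}-\vartheta_{(2)})+\sum_{i\ge3}p_{(i)}(\vartheta_{(2)}-\vartheta_{(i)}),
\]
so it is coercive modulo constants and has a minimizer. With $s_j=e^{\vartheta_j}$, stationarity says that $\pi_j^1=\ell_j/L$ for $j\ge2$. Since $n\ge4$, the difference $\pi_i^1-\pi_j^1$ has the sign of $s_i-s_j$. Hence $s_2$ is the largest of these weights. Set $s_1=s_2$.

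We claim that $\pi_j^e\le\ell_j/L$ for all $j\ne e$. This holds for $e=1$, and for $e=2$ because $s_1=s_2$ and $\ell_1\ge\ell_2$. For $e\ge3$, the weights $(s_j)_{j\ne e}$ arise from $(s_j)_{j\ne1}$ by increasing $s_e$ to $s_1$. In either collection,
\[
2\pi_j=\frac{s_j}{s_j+E_2/E_1},
\]
where $E_1$ and $E_2$ are the first two elementary symmetric polynomials of the weights other than $s_j$. The derivative of $E_2/E_1$ in one of its arguments is $\{(E_1')^2-E_2'\}/E_1^2>0$, where the primes omit that argument. Hence $\pi_j^e\le\pi_j^1$ for $j\ne1,e$. Finally, $\pi_1^e=\pi_2^e\le\ell_2/L\le\ell_1/L$. This proves the claim, and so
\[
\sum_{j\ne e}\frac{(\pi_j^e)^2}{\ell_j}\le\frac1L\sum_{j\ne e}\pi_j^e=\frac1L .
\]

\paragraph{The predictor.}
On $\mathcal U_{XY}$, \eqref{eq:both} and Minkowski's inequality give $\E(Y-g)^2\le4/L$. On $\mathcal U_X$ with $L\ge\lambda_*$, take
\[
f=(1-t)F_*+tg,\qquad t=\frac{L-\lambda_*}{L+\lambda_*}.
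\]
The errors of $F_*$ and $\bar F_e$ are uncorrelated, so
\[
\{\E(Y-f)^2\}^{1/2}\le\Big\{\frac{(1-t)^2}{\lambda_*}+\frac{t^2}{L}\Big\}^{1/2}+\frac t{\sqrt L}
=\frac{1+t}{\sqrt L}=\frac{2\sqrt L}{L+\lambda_*}.
\]
Both bounds match \eqref{eq:lower}. The second risk is strictly below $\sigma^2=1/\lambda_*$ when $L>\lambda_*$.

\subsection{Upper bounds when $0<T<\ell_2$}

Use the three forecasts $F_1'=F_1$, $F_2'=F_2$ and $F_3'=\sum_{j\ge3}\ell_jF_j/T$, with precisions $(\mu_1,\mu_2,\mu_3)=(\ell_1,\ell_2,T)$. Under any $P\in\mathcal U$, two of them, say $F_i'$ and $F_j'$, are unaffected by the shift.

On $\mathcal U_{XY}$, the median of the three lies between $F_i'$ and $F_j'$. Its risk is therefore at most $1/\mu_i+1/\mu_j\le1/\ell_2+1/T$. This completes part (b).

On $\mathcal U_X$, suppose that $2\sigma^2\sqrt{\ell_2T}>1$. Put
\[
U=Y-F_*,\qquad K_l=\sqrt{\mu_l}\,(F_l'-F_*),\qquad K=\med(K_1,K_2,K_3).
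\]
For $l\in\{i,j\}$, the variables $K_l-\sqrt{\mu_l}\,U$ have second moment one and are uncorrelated with each other and with $U$. Since $|2K-K_i-K_j|\le|K_i-K_j|$, the Cauchy--Schwarz inequality gives
\[
2\,\E[UK]\ge\sigma^2(\sqrt{\mu_i}+\sqrt{\mu_j})-\sigma\big\{\sigma^2(\sqrt{\mu_i}-\sqrt{\mu_j})^2+2\big\}^{1/2}.
\]
The right side is positive exactly when $2\sigma^2\sqrt{\mu_i\mu_j}>1$, and this holds for all three pairs. Also $\E K^2\le\E K_i^2+\E K_j^2\le2\sigma^2\ell_1+2$. Hence there are constants $c,c'>0$, independent of $P$, such that
\[
\E(Y-F_*-tK)^2\le\sigma^2-ct+c't^2\qquad\text{for all }t\ge0 .
\]
For small $t>0$, the predictor $F_*+tK$ has worst-case risk strictly below $\sigma^2$. This completes part (a). \qed

\end{document}
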